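# Planning for Almost Every Reward Does Not Suffice for Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study apprenticeship learning when the available planner works for most reward functions but not for all. Known reductions from imitation to planning assume that the planner succeeds on rewards that the learner chooses. We show that success on rewards drawn from the same prior as the expert's is not enough.

For linear rewards with $k$ weights uniform on the sphere, we construct a random Markov decision process (MDP) and a planner that is exactly optimal on all but an $e^{-\Omega(k)}$ fraction of rewards. The planner does not flag its failures. A learner with black-box access to the MDP, the planner and an optimal expert needs $e^{\Omega(k)}$ requests to obtain any fixed fraction of the expert's value. At constant accuracy, both exponents have the right order. The lower bound extends to every prior that gives sufficiently little mass to rewards correlated with any one direction.

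If one-way functions exist, a separation also holds for polynomial-time learners that have the code of the MDP and the planner. There the planner is exact for all $\pm1$ weights and nearly optimal for most Gaussian weights.

## 1. Introduction

Abbeel and Ng (2004) showed that imitation reduces to planning. Suppose that the expert's reward is an unknown linear combination of $k$ features. Their algorithm repeatedly proposes a reward and hands it to a reinforcement learning (RL) algorithm, which we call the *planner*. After polynomially many calls, a mixture of the returned policies is about as good as the expert. Much of the later theory of imitation rests on this reduction.

The reduction needs the planner to succeed on whatever reward it is handed. A small error on every reward does no harm. Practical planners, however, are often imperfect in another way: they work on some rewards and fail on others. What testing can establish is success on most rewards from some distribution. This is also the natural guarantee for planners that are trained once on a distribution of rewards (Borsa et al., 2019; Touati & Ollivier, 2021) and later used for imitation (Pirotta et al., 2024).

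Consider the most favorable version of this situation. The expert's reward is drawn from a known prior, and the planner is exactly optimal for almost every reward from that same prior. Had we been told the expert's reward, one call would almost surely have solved the task. Can we solve it from demonstrations?

There is reason to expect so. The rewards under which the expert is optimal form a convex cone, and a correct planner supplies separating hyperplanes for this cone. Moreover, a sample from the posterior has the prior as its marginal law, so the planner would almost surely succeed on it. The learner only has to reach the posterior through rewards on which the planner works.

We show that this can take exponentially many calls. For the uniform prior and constant accuracy, the problem has two regimes:

- If the planner's failure probability is below $e^{-Ck}$, a constant number of calls suffices.
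- If it is $e^{-ck}$, the worst-case number of calls is $e^{\Theta(k)}$, the same order of exponent as guessing rewards from the prior.

The obstruction therefore applies to every black-box reduction, whatever algorithm it uses. We also show that access to source code does not remove the problem if one-way functions exist.

Many later methods keep a planner in the inner loop, including those of Syed and Schapire (2007), Ziebart et al. (2008) and Ho and Ermon (2016). Swamy et al. (2021) analyze such methods given optimization oracles. Swamy et al. (2023) and Ren et al. (2024) make the inner problem easier by using expert data, but still need to solve it for rewards chosen by the learner. Recent sharp bounds for learning from optimal actions likewise optimize objectives of the learner's choosing (Joshi et al., 2025; Sakaue, 2026). We know of no earlier analysis of imitation with a planner that is correct only on average over rewards.

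Our question belongs to average-case complexity, where a reduction must respect the input distribution (Levin, 1986; Bogdanov & Trevisan, 2006). The closest result in spirit is an exponential lower bound for black-box mechanism design with priors (Gergatsouli et al., 2019). Our main construction is a variant of the random energy model (Derrida, 1981). Its new ingredient is a component of the expert's features that cannot be separated from the rest, and that makes any useful query look atypical. The cryptographic construction combines polynomial designs (Nisan & Wigderson, 1994) with signatures, which Angluin and Kharitonov (1995) used to prove hardness of learning. Its converse is a standard inversion argument (Impagliazzo & Luby, 1989; cf. Naor & Rothblum, 2006).

## 2. Preliminaries

An MDP\R is a finite MDP without a reward function. It has a discount factor $\gamma$ and features $\phi:S\to\mathbb R^k$ with $\|\phi(s)\|\le1$. All norms are Euclidean norms or the corresponding operator norms. The **feature expectations** of a policy are

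$$\mu(\pi)=(1-\gamma)\,E\Big[\textstyle\sum_{t\ge0}\gamma^t\phi(s_t)\,\Big|\,\pi\Big].$$

Under the reward $w\cdot\phi$, the policy has value $V_w(\pi)=w\cdot\mu(\pi)$. The optimal value is $V_w^*$. We write $w^*$ for the true weights and $\mu_E$ for the expert's feature expectations.

A **planner** maps unit vectors $w$ to policies. For a prior $\rho$ on the unit sphere, the planner is **$(\rho,\eta)$-reliable** if its policy is exactly optimal for $w$ with probability at least $1-\eta$ over $w\sim\rho$. On other inputs it may return any policy, without reporting failure.

A **black-box learner** knows $\rho$ and the distribution from which the MDP and the planner were drawn. It is given $\mu_E$ exactly, and it may adaptively make three kinds of request:

- A *demonstration* shows one episode of the expert, including states, features and actions.
- A *trial* runs one episode from a start state of the learner's choice, with actions of its choice.
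- A *planner call* returns a policy and its exact feature expectations. The policy is a subroutine that the learner may evaluate for free.

Computation is unlimited, and the learner may output any policy. The algorithms of Abbeel and Ng (2004) are black-box learners.

Finally, $\rho$ is **$(\alpha,\kappa)$-spread** if

$$\Pr_{w\sim\rho}\big(|v\cdot w|>\alpha\big)\le e^{-\kappa}\quad\text{for every unit vector }v. \tag{1}$$

For fixed $\alpha$, the uniform prior satisfies this with $\kappa=\Omega(k)$.

## 3. Construction

Suppose that we wish to hold the learner to a fraction $\delta\in(0,1)$ of the optimal value. We use the following constants, which are not optimized:

$$a=\tfrac1{32},\qquad p=\lceil 32/\delta^2\rceil,\qquad \alpha=\min\{2^{-12},\delta^2/32\},\qquad b=\min\{2^{-40},1/(20p)\}.$$

Given an $(\alpha,\kappa)$-spread prior, set

$$m=\lfloor\kappa/10\rfloor,\qquad \lambda=bm,\qquad N=\lceil e^\lambda\rceil .$$

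Fix a finite set $\mathcal V$ of unit vectors in $\mathbb R^m$ such that $\max_{v\in\mathcal V}v\cdot z\ge(1-1/m)\|z\|$ for all $z$. The instance is drawn as follows.

1. **Options.** For $i=1,\dots,N$, draw $u_i\in\mathbb R^k$ and $G_i\in\mathbb R^{m\times k}$ with independent standard normal entries. Option $i$ offers the *outcomes*
$$x_{i,v}=a\,u_i+G_i^Tv,\qquad v\in\mathcal V. \tag{2}$$
Its *score* for weights $w$ is $s_i(w)=\max_{v\in\mathcal V}w\cdot x_{i,v}$.

2. **States.** Let $\gamma=1/2$. The start state is uniform on a set $S_0$ of size $\lceil e^{3\kappa}\rceil$ and has zero features. Each outcome $x$ has an absorbing state with features $x/(4\sqrt k)$. There is one more absorbing state, with zero features. Absorbing states are named by their features.

3. **Actions.** Take $|A|\ge e^{3\kappa}|S_0|(N|\mathcal V|)^2$. Each outcome receives an independent, uniformly random *table* $S_0\to A$, which gives the action leading to it from each start state. All other actions lead to the zero state.

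4. **Planner.** Option $i$ is *visible* at $w$ if $|u_i\cdot w|\le2\sqrt\lambda$. The planner finds the outcome that maximizes $w\cdot x$ among the visible options and returns its table as the policy. Ties are broken in a fixed order. If no option is visible, it considers all of them.

If some feature vector has norm above $1$, or two tables assign the same action to a start state, we substitute a one-state MDP. This happens with exponentially small probability.

The tables prevent the learner from replaying demonstrations, since the start state almost never repeats. The demonstrations therefore amount to the expert's outcome $x^*=au+G^Tv^*$, where $(u,G)$ is the best option for $w^*$.

Here is the intuition for why $x^*$ does not help. The score of the expert's option is about $a\,u\cdot w+\|Gw\|$. For a typical $w$ it is near $\sqrt m$, while the best competing option scores $\sqrt m+\Omega(\sqrt\lambda)$. To make the expert's option win, the learner tilts its query towards $x^*$. A tilt of size $t/\sqrt k$ raises $u\cdot w$ by about $at$, but it raises $\|Gw\|$ by only about $t^2/(2\sqrt m)$. The option thus becomes invisible before it can win.

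A learner that knew the two summands of $x^*$ could tilt towards the second alone. It sees only their sum. The planner's answers do not help to separate them, because an invisible option and a losing option produce the same answer.

### 3.1. A simpler construction

If we allow ties or nearly optimal planning, a simpler construction survives the release of all source code. We use a digital signature scheme that is unforgeable under chosen-message attack. Such schemes exist if one-way functions do (Rompel, 1990).

Let $n$ be the security parameter and $\ell\ge n$ the length of a verification key. Choose a prime $q\in[\ell^3,2\ell^3]$, and index $k=q^2$ features by $\mathbb F_q^2$. The bits of a key $y$ are the coefficients of a polynomial $P_y$ of degree less than $\ell$. Let $\Gamma_y=\{(t,P_y(t)):t\in\mathbb F_q\}$ be its graph.

The start state is a uniform $n$-bit string with zero features, and $\gamma=1/2$. An action consists of a key $y$, a signature, and $q$ signs. If the signature is valid for the start state under $y$, the process enters an absorbing state whose features are these signs divided by $\sqrt q$ on $\Gamma_y$, and zero elsewhere. Otherwise it enters the zero state.

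Given $w$, the planner generates a fresh key pair. Its policy signs the start state and plays the signs of $w$ on $\Gamma_y$.

## 4. Theoretical results

Our main result says that no black-box reduction can make do with a reliable planner.

**Theorem 1.** *For every $\delta\in(0,1)$ there are constants $\alpha,c,C>0$ with the following property. Let $k\ge2$ and $C\log k\le\kappa\le k$, and let $\rho$ be $(\alpha,\kappa)$-spread. Draw the MDP\R and the planner as in Section 3.*

*(a) For each fixed unit vector $w$, the planner is exactly optimal for $w$ with probability at least $1-e^{-2c\kappa}$. In particular, it is $(\rho,e^{-c\kappa})$-reliable with probability at least $1-e^{-c\kappa}$.*

*(b) Draw $w^*\sim\rho$ independently, and let the expert be optimal for $w^*$. If a black-box learner makes at most $e^{c\kappa}$ requests, then with probability at least $1-e^{-c\kappa}$ its output $\tilde\pi$ satisfies*

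$$V_{w^*}(\tilde\pi)\le\delta\,V^*_{w^*},\qquad\text{and}\qquad V^*_{w^*}\ge c\sqrt{\kappa/k}. \tag{3}$$

Since (a) holds for each fixed $w$, the planner is also likely to be reliable under any other test distribution chosen independently of the MDP. Testing it on a broader prior would not help.

For the uniform prior, the loss in (3) is a positive constant independent of $k$. Two elementary algorithms show that both exponents in Theorem 1 then have the right order.

**Theorem 2.** *Let $\rho$ be uniform on the sphere and let $\epsilon\in(0,1)$. Suppose that a deterministic planner for some MDP\R is $(\rho,\eta)$-reliable, and that $\mu_E$ is given.*

*(a) For any expert, $T=\lceil\epsilon^{-2}\rceil$ calls produce a mixture $\tilde\pi$ with $\|\mu(\tilde\pi)-\mu_E\|\le4\epsilon$, with probability at least $1-T(2/\epsilon)^k\eta$.*

*(b) If the expert is optimal for $w^*\sim\rho$, then $Q$ calls produce a policy $\tilde\pi$ with $\|\mu(\tilde\pi)-\mu_E\|\le\epsilon$, with probability at least $1-\eta-(5/\epsilon)^k/(Q+1)$.*

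Theorem 1 hides the transition table from the learner. The next result concerns polynomial-time learners that have the code of both the MDP and the planner.

**Theorem 3.** *(a) Suppose that one-way functions exist. In the MDPs of Section 3.1, the polynomial-time planner is exactly optimal for every $w\in\{\pm1\}^k$. It attains $(1-O(1/n))V_w^*$ for all but a $2^{-n}$ fraction of standard Gaussian $w$.*

*Let $w^*$ be uniform on $\{\pm1\}^k$ or standard Gaussian, and let the expert be the planner's output for $w^*$. Then every polynomial-time learner that is given $\mu_E$ and state-action demonstrations has expected value at most $O(1/n^2)$ times the expert's expected value.*

*(b) Suppose that infinitely-often one-way functions do not exist. Consider any randomized polynomial-time procedure that outputs circuits for an MDP\R and for an expert policy, with $1/(1-\gamma)$ polynomially bounded. For every inverse polynomial $\epsilon$, there is a polynomial-time learner that, given the MDP's circuits and polynomially many demonstrations, attains $\|\mu(\tilde\pi)-\mu_E\|\le\epsilon$ with probability at least $1-\epsilon$, for all large $n$.*

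Part (b) shows that a cryptographic assumption is needed for a separation of the kind in part (a). All three theorems are proved in Appendix A.

## 5. Examples

We report no experiments. We instead check the hypothesis of Theorem 1 for common priors.

### 5.1. Gaussian and sign weights

For the uniform prior on the sphere, and for the uniform prior on $\{\pm k^{-1/2}\}^k$, the left side of (1) is at most $2e^{-\alpha^2k/2}$. Theorem 1 therefore applies with $\kappa=\alpha^2k/3$ for large $k$. Rescaling $w$ does not change the optimal policies, so this also covers Gaussian weights.

### 5.2. Sparse nonnegative weights

The gridworld experiments of Abbeel and Ng (2004) draw the weights independently before normalizing them. Each is zero with probability $0.9$ and otherwise uniform on $[0,1]$. This prior is correlated with the all-ones vector, so it is not spread.

Take $k$ even, and consider the differences $d_j=w_{2j}-w_{2j-1}$. They are independent, symmetric and bounded. By Hoeffding's inequality, $\|d\|=\Omega(\sqrt k)$ except with probability $e^{-\Omega(k)}$, and the direction of $d$ is $(\alpha,\Omega(k))$-spread.

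Apply the construction in dimension $k/2$, and replace each feature $x_j$ by the pair $(-x_j,x_j)/\sqrt2$. Rewards now depend only on $d$, which the planner normalizes and uses as its input. The exponential lower bound thus holds for this prior as well, in our MDP rather than in a gridworld.

## 6. Discussion and Conclusions

In the worst case over rewards, imitation is no harder than planning. We have shown that this fails on average, even when the expert is optimal and the planner is exact on nearly all of the expert's own prior. The rewards that an apprentice needs to try are correlated with the MDP through the demonstrations. Success on rewards drawn independently of the MDP says little about them. This suggests training and testing planners on the rewards that an imitation algorithm actually produces.

Our results leave three questions open.

First, the planner of Theorem 1 fails silently, and the proof uses this. We do not know whether an exact planner that flags its failures suffices under the uniform prior on the sphere.

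Second, that planner is an oracle with no efficient implementation. The efficient planner of Theorem 3 is exact for sign weights but only nearly optimal for Gaussian weights. We do not have a separation with an efficient exact planner for Gaussian weights.

Third, Theorems 1 and 2 match only at constant accuracy. We do not know whether the factor $\log(1/\epsilon)$ in the exponents of Theorem 2 is necessary for an expert drawn from the prior.

## A. Proofs of Theorems

We use three standard Gaussian facts:

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- A standard Gaussian $m\times k$ matrix has expected norm at most $\sqrt m+\sqrt k$.
- The median of the $\chi^2_m$ distribution exceeds $m-1$.

Call a probability **small** if it is at most $e^{-c'\kappa}$ for some $c'>0$ that depends only on $\delta$. We take $C$ large enough that $\lambda\ge10\log k$ and that $\lambda$ exceeds any needed constant depending on $\delta$. We choose $c$ last. The lemmas concern the options as drawn in step 1 of Section 3.

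The first lemma shows that every query, however it was chosen, has strong visible options.

**Lemma 4.** *Each of the following holds except with small probability.*

*(i) For all $i$, $\|u_i\|\le2\sqrt k$ and $\|G_i\|\le3\sqrt k$. Hence every outcome has norm at most $4\sqrt k$.*

*(ii) For every unit $w$, at least two visible options have score at least $\sqrt m+\sqrt\lambda/4$.*

*(iii) For a given unit $w$ independent of the options, $|u_i\cdot w|\le2\sqrt\lambda$ and $\|G_iw\|\le\sqrt m+2\sqrt\lambda$ for all $i$.*

**Proof.** By concentration and a union bound, (i) fails with probability at most $2Ne^{-k/2}$, and (iii) with probability at most $3Ne^{-2\lambda}$. Both are small.

For (ii), we first show that for $g\sim\mathcal N(0,I_m)$, $m\ge16$ and $s\ge0$,

$$P:=\Pr(\|g\|\ge\sqrt m+s)\ge\tfrac14e^{-4(s+1)^2}. \tag{4}$$

Let $\theta=1+(s+1)/(\sqrt m-1)$. Under $\mathcal N(0,\theta^2I_m)$, the event in (4) has probability at least $1/2$, by the bound on the median. The relative entropy of this law with respect to $\mathcal N(0,I_m)$ is

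$$m\big((\theta^2-1)/2-\log\theta\big)\le m(\theta-1)^2\le2(s+1)^2.$$

By data processing, it is at least $\frac12\log(1/P)-\log2$. This gives (4).

Call option $i$ *strong* at $w$ if $|u_i\cdot w|\le1$ and $\|G_iw\|\ge\sqrt m+\sqrt\lambda/4+3$. For fixed $w$ and large $\lambda$, Eq. (4) shows that each option is strong with probability at least $e^{-\lambda/2}$. Split the options into two halves. The probability that some half has no strong option is at most $2\exp(-e^{\lambda/2}/3)$.

Take a $1/(4\sqrt k)$-net of the sphere with at most $(9\sqrt k)^k$ points. Since $e^{\lambda/2}\ge k^5$, a union bound gives two strong options at every net point, except with small probability.

Under (i), moving from a net point to a unit vector within distance $1/(4\sqrt k)$ changes $u_i\cdot w$ by at most $1/2$ and $\|G_iw\|$ by at most $3/4$. A strong option therefore stays visible, with score at least

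$$-\tfrac32a+(1-1/m)\big(\sqrt m+\sqrt\lambda/4+9/4\big)\ge\sqrt m+\sqrt\lambda/4.\qquad\square$$

Now draw $w^*\sim\rho$. Let $x^i$ be the best outcome of option $i$ under $w^*$. Let $\mathcal D_i$ consist of $x^i$, all options other than $i$, and independent random coins. The next lemma says that $\mathcal D_i$ reveals little about $w^*$.

**Lemma 5.** *Fix $i$ and $j\ne i$. Let $\hat w\in\mathbb R^k$ and $\hat v\in\mathbb R^m$ be unit vectors determined by $\mathcal D_i$. Then*

$$\Pr(|\hat w\cdot w^*|>\alpha)\le e^{-m/4}, \tag{5}$$

$$\Pr(\hat v\cdot G_jw^*>\delta\sqrt m/2)\le e^{-m/(5p)}. \tag{6}$$

**Proof.** Condition on $w^*$. The maximizing $v$ for option $i$ depends only on $G_iw^*$. The parts of $u_i$ and $G_i$ acting on $(w^*)^\perp$ are independent of $(u_i\cdot w^*,G_iw^*)$. Hence

$$x^i=\sigma w^*+\sqrt{1+a^2}\,g_\perp,$$

where $\sigma=s_i(w^*)$ and $g_\perp$ is an independent standard Gaussian vector in $(w^*)^\perp$.

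The variable $\sigma$ has an independent summand $a\,u_i\cdot w^*$, so its density is at most $1/(a\sqrt{2\pi})$. On the set $|x\cdot w^*|\le2\sqrt m$, the conditional density of $x^i$ is therefore at most $33e^{2m}$ times the density of $\mathcal N(0,(1+a^2)I_k)$. If $x^i$ had this reference law, $\mathcal D_i$ would be independent of $w^*$, and (1) would apply.

Also, $\sigma$ is a $\sqrt{1+a^2}$-Lipschitz function of Gaussians, with mean in $[0,\sqrt m]$. So $\Pr(|\sigma|>2\sqrt m)\le2e^{-m/3}$. Since $\kappa\ge10m$,

$$\Pr(|\hat w\cdot w^*|>\alpha)\le33e^{2m-\kappa}+2e^{-m/3}\le e^{-m/4}.$$

For (6), draw $w_1,\dots,w_p$ independently from the conditional law of $w^*$ given $x^i$. This is also its conditional law given $\mathcal D_i$. For any two of these copies, we may regard one as $w^*$ and the other as a randomized function of $x^i$. By (5), all their pairwise inner products are at most $\alpha$, except with probability $p^2e^{-m/4}$. In that case their average $\bar w$ satisfies

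$$\|\bar w\|^2\le1/p+\alpha\le\delta^2/16.$$

The matrix $G_j$ is independent of $\bar w$. Thus

$$\Pr(\|G_j\bar w\|>\delta\sqrt m/2)\le p^2e^{-m/4}+e^{-m/2}\le e^{-m/5}.$$

If all $p$ copies satisfy $\hat v\cdot G_jw_l>\delta\sqrt m/2$, then $\|G_j\bar w\|>\delta\sqrt m/2$. By conditional independence and Jensen's inequality, the probability that all of them do is at least the $p$-th power of the left side of (6). Taking $p$-th roots finishes the proof. $\square$

Let $i^*$ be the option with the highest score at $w^*$, which is almost surely unique. Write $x^*=x^{i^*}=x_{i^*,v^*}$. The last lemma makes the intuition of Section 3 precise.

**Lemma 6.** *Let $w$ be a unit vector determined by $i^*$ and $\mathcal D_{i^*}$. The probability that all of the following hold is small:*

- *the bounds of Lemma 4(iii) hold at $w^*$;*
- *$|w\cdot w^*|\le\alpha$;*
- *option $i^*$ is visible at $w$, and $s_{i^*}(w)\ge\sqrt m+\sqrt\lambda/4$.*

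**Proof.** Condition on $w^*$ and on $(u_i\cdot w^*,G_iw^*)$ for all $i$. This determines $i^*$ and $v^*$. Condition further on $\mathcal D_{i^*}$, which determines $w$. The first two conditions are now decided, so assume that they hold.

Write $(u,G)$ for option $i^*$, and let $B$ be the matrix with first row $u^T$ and remaining rows $G$. Put

$$e=(a,v^*),\qquad z=Bw^*=(z_0,z').$$

Then $x^*=B^Te$. Before we conditioned on $x^*$, the restriction of $B$ to $(w^*)^\perp$ was standard Gaussian. That conditioning fixes its component along $e$ and leaves its component orthogonal to $e$ standard Gaussian.

Let $\beta=w\cdot w^*$. After adding an independent Gaussian component along $e$, we can write

$$Bw=\beta z+\tau e+\sqrt{1-\beta^2}\,g. \tag{7}$$

Here $g=(g_0,g')$ is standard Gaussian in $\mathbb R^{m+1}$, and $\tau$ is a scalar that may depend on $g$. Except with probability $6e^{-\lambda/2}+e^{-\lambda/512}$,

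$$|g_0|\le\sqrt\lambda,\quad |v^*\cdot g'|\le\sqrt\lambda,\quad |z'\cdot g'|\le\|z'\|\sqrt\lambda,\quad \|g'\|\le\sqrt m+\sqrt\lambda/16.$$

Assume these bounds, and suppose that the option is visible at $w$. The first coordinate of (7) gives $a|\tau|\le5\sqrt\lambda$, so $|\tau|\le160\sqrt\lambda$. Hence

$$Y:=|\beta|\,\|z'\|+|\tau|\le|\beta|\sqrt m+162\sqrt\lambda .$$

The remaining coordinates of (7) give

$$\begin{aligned}
\|Gw\|^2&\le Y^2+2Y\sqrt\lambda+(1-\beta^2)\big(\sqrt m+\sqrt\lambda/16\big)^2\\
&\le\big(|\beta|\sqrt m+163\sqrt\lambda\big)^2+(1-\beta^2)m+\sqrt{m\lambda}/8+\lambda\\
&=m+\big(326|\beta|+1/8+26570\sqrt b\big)\sqrt{m\lambda}\\
&\le m+\sqrt{m\lambda}/4,
\end{aligned}$$

where the last step uses $|\beta|\le2^{-12}$ and $b\le2^{-40}$. So $\|Gw\|\le\sqrt m+\sqrt\lambda/8$. Using visibility once more,

$$s_{i^*}(w)\le2a\sqrt\lambda+\|Gw\|\le\sqrt m+\tfrac3{16}\sqrt\lambda<\sqrt m+\sqrt\lambda/4.\qquad\square$$

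**Proof of Theorem 1.** Two tables collide with probability at most $e^{-3\kappa}$. Together with Lemma 4(i), this shows that the one-state MDP is substituted only with small probability.

For (a), Lemma 4(ii) and (iii) show that, except with small probability, every option is visible at $w$ and the best score is positive. The planner is then optimal. The statement about reliability follows by averaging over $w\sim\rho$ and applying Markov's inequality.

For (b), let the learner make at most $Q=\lfloor e^{c\kappa}\rfloor$ requests, where $c\le1$. On the event of Lemma 4(ii), the expert follows the table of $x^*$. Its value is at least $\sqrt m/(8\sqrt k)$, which gives the second inequality in (3).

*Step 1: removing the tables.* We simulate the learner by a *reduced learner* that receives only $x^*$ and the outcomes selected by the planner. The reduced learner draws a uniform table for each outcome when it first sees it, including $x^*$. It uses these tables to produce demonstrations and planner answers.

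Call a table entry *shown* if it has appeared in a demonstration or belongs to a table returned by the planner. The reduced learner answers a trial with the corresponding outcome if the action matches a shown entry, and with the zero state otherwise.

Give the unseen outcomes independent uniform tables too. The simulation then agrees with the true interaction unless tables collide or a trial matches an entry that has not been shown. In the simulation, such entries are independent of everything the original learner has seen. Each trial matches one with probability at most $N|\mathcal V|/|A|\le e^{-3\kappa}$, so the simulation fails with small probability.

Now run the output policy for one fresh episode. Call the episode *lucky* if its start state appeared in a demonstration, or if its action matches an entry that has not been shown. This has probability at most

$$Q/|S_0|+e^{-3\kappa}\le2e^{-2\kappa}.$$

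By Markov's inequality, except with small probability, the output policy is lucky in at most an $e^{-\kappa}$ fraction of its episodes. Every other episode ends in the zero state or in an outcome returned by the planner.

*Step 2: removing the expert's option.* For each $i$, define *run $i$* by giving the reduced learner the input $x^i$ and a planner from which option $i$ has been deleted. Use the same coins in all runs. Every query and answer in run $i$ is determined by $\mathcal D_i$.

Apply (5) to every query of every run. Except with probability $NQe^{-m/4}$, all these queries satisfy $|w\cdot w^*|\le\alpha$.

Apply (6) to the vector $v$ of every answer of every run, and to every $j\ne i$. Except with probability $N^2Qe^{-m/(5p)}$, every returned outcome $x_{j,v}$ satisfies

$$v\cdot G_jw^*\le\delta\sqrt m/2. \tag{8}$$

Since $b\le1/(20p)$, each of these two failure probabilities is $Q$ times a small probability.

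Next apply Lemma 6 to each query of run $i^*$, and Lemma 4(iii) to $w^*$. Except with $Q$ times a small probability, at each of these queries option $i^*$ is either invisible or scores less than $\sqrt m+\sqrt\lambda/4$. By Lemma 4(ii), some other visible option scores at least this much. Restoring option $i^*$ therefore changes no answer. By induction on the calls, the reduced learner's actual run is run $i^*$.

*Step 3: the learner's value.* By (8) and Lemma 4(iii), every outcome returned in the actual run satisfies

$$w^*\cdot x_{j,v}\le2a\sqrt\lambda+\delta\sqrt m/2\le\tfrac34\delta\sqrt m\le\tfrac34\delta\,(w^*\cdot x^*).$$

A lucky episode earns at most the optimal value. Hence

$$V_{w^*}(\tilde\pi)\le\big(\tfrac34\delta+e^{-\kappa}\big)V^*_{w^*}\le\delta V^*_{w^*}.$$

The total failure probability is at most $Qe^{-c'\kappa}$ for some $c'>0$ that depends only on $\delta$. Taking $c$ sufficiently small proves the theorem. $\square$

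**Proof of Theorem 2.** (a) We use an averaging version of the projection method of Abbeel and Ng (2004), with perturbed queries. Let $\mu_1,\dots,\mu_t$ be the feature expectations returned so far, and put $r_t=\sum_{s\le t}(\mu_E-\mu_s)$. Let $d$ be the direction of $r_t$, or any unit vector if $r_t=0$. Query the direction of $d+\epsilon\xi$, where $\xi$ is uniform in the unit ball.

The cone over the planner's failure set fills at most a fraction $\eta$ of the ball of radius $2$. So each query fails with probability at most $(2/\epsilon)^k\eta$.

If a query succeeds, then $(d+\epsilon\xi)\cdot(\mu_E-\mu_{t+1})\le0$. This gives $d\cdot(\mu_E-\mu_{t+1})\le2\epsilon$, and so

$$\|r_{t+1}\|^2\le\|r_t\|^2+4\epsilon\|r_t\|+4\le(\|r_t\|+2\epsilon)^2+4 .$$

If all queries succeed, induction gives $\|r_t\|\le2\epsilon t+2\sqrt t$. The uniform mixture of the $T$ policies then has error $\|r_T\|/T\le4\epsilon$.

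(b) Call the planner on $Q$ independent draws from $\rho$, and keep the policy whose feature expectations are closest to $\mu_E$.

The convex function $w\mapsto V_w^*$ is differentiable almost everywhere, so the optimal feature expectations are almost surely unique. The planner's answer on $w^*$ would therefore be $\mu_E$ with probability at least $1-\eta$.

Partition the unit ball into at most $(5/\epsilon)^k$ cells of diameter at most $\epsilon$. The answers on $w^*$ and on the $Q$ draws are exchangeable, and at most one answer per cell is alone in its cell. So the answer on $w^*$ is alone with probability at most $(5/\epsilon)^k/(Q+1)$. $\square$

**Proof of Theorem 3.** (a) We omit the common factor $\gamma$ from all values. The best value available with key $y$ is at most

$$F_y(w)=q^{-1/2}\textstyle\sum_{j\in\Gamma_y}|w_j|,$$

and the planner attains this for its own key. For $w\in\{\pm1\}^k$, every $F_y(w)$ equals $\sqrt q$, so the planner is optimal.

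For Gaussian $w$, each $F_y$ is $1$-Lipschitz with mean $\sqrt{2q/\pi}$. All $2^\ell$ of them are within $2\sqrt\ell$ of this mean, except with probability $2^{\ell+1}e^{-2\ell}\le2^{-n}$. The planner's relative error is then $O(\sqrt{\ell/q})=O(1/n)$.

Let $y^*$ be the expert's key. The learner's view depends on $w^*$ only through its signs on $\Gamma_{y^*}$. Given this view, the weights outside $\Gamma_{y^*}$ have mean zero, and the weights inside have mean at most $1$ in absolute value. The graphs of two distinct keys share fewer than $\ell$ points. So an action with key $y\ne y^*$ has conditional expected value at most $\ell/\sqrt q$. An action with key $y^*$ has conditional expected value at most $\sqrt q$.

Except with negligible probability, a fresh start state appeared in no demonstration. A valid action with key $y^*$ at that state is a forgery. A forger with a signing oracle can draw the signs of $w^*$ itself, supply $\mu_E$ and the demonstrations, and run the learner's policy. Such actions therefore have negligible probability.

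The learner's expected value is thus at most $\ell/\sqrt q$ plus a negligible term. The expert's is at least $\sqrt{2q/\pi}$. The ratio is $O(\ell/q)=O(1/n^2)$.

(b) We use the following result of Impagliazzo and Luby (1989). Suppose that infinitely-often one-way functions do not exist. Then for every polynomial-time function $f$ and every inverse polynomial $\zeta$, there is a randomized polynomial-time algorithm $I$ such that, for uniform $r$ and all large $n$, the pairs $(r,f(r))$ and $(I(f(r)),f(r))$ are within total variation distance $\zeta$.

Let $r$ contain the coins that generate the MDP, the expert $\pi_r$, and $J$ demonstrations truncated after $H$ steps. Let $f(r)$ consist of the MDP's circuits and these demonstrations. Their empirical feature expectations $\hat\mu$ satisfy

$$E\|\hat\mu-\mu(\pi_r)\|\le J^{-1/2}+\gamma^H\le\epsilon^2/8$$

for suitable polynomially large $J$ and $H$. By Markov's inequality, $\|\hat\mu-\mu(\pi_r)\|\le\epsilon/2$ except with probability $\epsilon/4$.

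The learner computes $r'=I(f(r))$ with $\zeta=\epsilon/4$ and outputs $\pi_{r'}$. By the total variation bound, $\|\hat\mu-\mu(\pi_{r'})\|\le\epsilon/2$ except with probability $\epsilon/2$. The triangle inequality completes the proof. $\square$
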